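\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hmarginratio=1:1,bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\cH{{\mathcal H}}
\newcommand\cG{{\mathcal G}}
\newcommand\cR{{\mathcal R}}
\newcommand\cM{{\mathcal M}}
\newcommand\Eh{{\mathcal E_h}}
\newcommand\sH{{\mathsf H}}
\newcommand\sr{{\mathsf r}}
\newcommand\sX{{\mathsf X}}
\newcommand\sY{{\mathsf Y}}
\newcommand\ee{{\mathbf e}}
\newcommand\one{{\mathbf 1}}
\newcommand\fa{{\mathfrak a}}
\newcommand\ff{{\mathfrak f}}
\newcommand\fg{{\mathfrak g}}
\newcommand\htt{{\hat t}}
\newcommand\hz{{\hat z}}

\begin{document}

\title[Sharp a priori error estimates]{Sharp \textit{a priori} error estimates for some Gauss--Hermite approximation schemes for optimal investment problems}
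\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Markov chain scheme of Picarelli and Reisinger for utility maximization with a bounded convex portfolio constraint and concave frictions. With $M$ Gauss--Hermite points, their estimates have order $(M-1)/2M$ in the time step $h$, and the upper one contains a numerical duality gap for which no rate was proved. Suppose that the coefficients are deterministic and $\beta$-H\"older in time, $0<\beta\le1$, that the volatility matrix is nondegenerate, and that the dual control set is large enough. For $M\ge3$ we prove that the error and the duality gap of the time-discrete scheme are $O(h^\beta)$ from both sides. In particular, both are of first order for Lipschitz coefficients. The exponent is optimal for the error, and also for the gap when $\beta=1$. For $M=2$ we lose one logarithm. Measured in units of initial wealth, the bounds are uniform over all concave nondecreasing utilities that are sublinear at infinity and have at most a polynomial singularity at zero. For Lipschitz utilities, interpolation on a mesh of size $\Delta x$ adds $O(\Delta x/\sqrt h)$ to the error.
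\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the accuracy of semi-Lagrangian schemes for optimal investment problems. The control acts on the diffusion coefficient of the wealth and can switch it off, so the Hamilton--Jacobi--Bellman (HJB) equation is fully nonlinear and degenerate. Error bounds for such equations are usually obtained by Krylov's method of shaking the coefficients \cite{K00,BJ07}. For semi-Lagrangian schemes \cite{CF95} and Lipschitz data, the two-sided bounds in \cite{DJ,PR1} have order $1/4$ in the time step $h$. The same order is obtained in \cite{JPR} for piecewise constant policies, and in \cite{BJKL} for Chernoff-type approximations.

Picarelli and Reisinger \cite{PR2} used convex duality to go further in the model of Cuoco and Liu \cite{CL}. Their scheme combines Euler--Maruyama steps with an $M$-point Gauss--Hermite rule. Let $v$ be the value function and $V$ its time-discrete approximation. If the utility and its conjugate are Lipschitz, \cite[Theorem 4.1]{PR2} gives
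\begin{equation}\label{eq:old}
-Ch^{(M-1)/2M}\le v-V\le G^h+Ch^{(M-1)/2M},
\end{equation}
with constants depending on the point. A space mesh of size $\Delta x$ adds $C\Delta x/h$ on each side. The numerical duality gap $G^h$ has to be computed by solving a second, dual scheme. In the tests of \cite{PR2} the error and the gap decay with order about one, and an \textit{a priori} bound for the gap is left open there.

More recent primal--dual bounds, also of \textit{a posteriori} type, can be found in \cite{ACLLS,Huh}. For the Merton problem, Rogers \cite{Rog} studied the loss caused by trading at discrete dates, and Kreps and Schachermayer \cite{KS} studied when the optimal utility in random walk markets converges.

We prove \textit{a priori} bounds for both quantities. If the coefficients are $\beta$-H\"older in time, $M\ge3$, and the dual control set contains an explicit compact set, then
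\begin{equation}\label{eq:new}
v(t_n,e^{-Ch^\beta}x)\le V(t_n,x),\ \ V(t_n,x)+G^h(t_n,x)\le v(t_n,e^{Ch^\beta}x),
\end{equation}
and each of the two middle quantities satisfies both bounds (Theorem \ref{thm:main}). The constant does not depend on the utility, which need not be smooth, strictly concave or Lipschitz. Only mild growth conditions are imposed on it. For $\beta=1/2$, the regularity assumed in \cite{PR2}, this removes the \textit{a posteriori} term from \eqref{eq:old} and raises the order on both sides. For Lipschitz coefficients, and in particular for constant ones, the error and the gap are of first order. For $M=2$ the bounds carry an extra factor $\log(1/h)$. For Lipschitz utilities we also replace $\Delta x/h$ by $\Delta x/\sqrt h$ (Theorem \ref{thm:full}).

From \cite{PR2} we take the plan of applying a one-sided estimate to the primal and to the dual scheme, and an approximate weak duality between the two. Our one-sided estimate goes in the opposite direction to theirs: it says that the chain does almost as well as the diffusion. We prove it using the quasilinear equation for the risk aversion of the value function, which is Black's equation in the unconstrained case (see \cite{KZ}) and was used under constraints in \cite{KiSe}. There are two main steps. The first is a gradient estimate which is uniform in the utility and needs no lower bound on the optimal diffusion. It is related to the one-dimensional estimates of B\'enilan and D\'iaz \cite{BD}, and is proved by blow-up in the spirit of \cite{Sim}. It leads to local errors as large as $h^2/(T-t)$, whose sum would cost a logarithm. The second step removes this logarithm with a bounded corrector of entropy type.

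Section \ref{sec:setting} contains the assumptions and the properties of the Hamiltonian. Section \ref{sec:scheme} describes the scheme and proves the one-sided estimate. The main theorems are in Section \ref{sec:dual}, examples showing sharpness are in Section \ref{sec:ex}, and open points are listed in Section \ref{sec:concl}. The local parabolic estimates are proved in Appendix \ref{app}.

\section{Main assumptions and preliminary results}\label{sec:setting}

Let $B$ be a $d$-dimensional Brownian motion and $T>0$. A policy $\alpha$ is a progressively measurable process with values in $A\subset\R^d$. The wealth and the value function are given by
\begin{gather*}
\mathrm dX_t=X_t\big(r(t)+\mu(t,\alpha_t)\big)\,\mathrm dt+X_t\alpha_t^\top\sigma(t)\,\mathrm dB_t,\qquad
\mu(t,a):=a^\top(b(t)-r(t)\one)+g(t,a),\\
v(t,x):=\sup_\alpha\E_{t,x}[U(X_T)],\qquad x>0.
\end{gather*}
Here $r,b,g,\sigma$ are deterministic, with values in $\R,\R^d,\R,\R^{d\times d}$. We assume:
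\begin{itemize}
\item[\bf(H1)] $A$ is bounded and convex, and $0\in A$.
\item[\bf(H2)] For some $\beta\in(0,1]$, the functions $r,b,\sigma,g(\cdot,a)$ are $\beta$-H\"older on $[0,T]$, uniformly in $a$. The function $g(t,\cdot)$ is concave and Lipschitz, uniformly in $t$, and $g(t,0)=0$.
\item[\bf(H3)] $\sigma\sigma^\top$ is uniformly positive definite.
\item[\bf(H4)] $U:(0,\infty)\to\R$ is concave and nondecreasing, $U(x)/x\to0$ as $x\to\infty$, and $x^kU(x)$ is bounded on $(0,1]$ for some $k\ge0$.
\end{itemize}
The assumptions of \cite{PR2} imply these with $\beta=1/2$. We extend $g$ to the closure $\bar A$ by continuity and fix $\Lambda\ge1$ such that
\[
|\sigma(t)^\top a|\le\Lambda,\qquad|\mu(t,a)|\le\Lambda|\sigma(t)^\top a|\qquad(t\in[0,T],\ a\in\bar A).
\]
Constants $C,c,h_0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the market data, on $T$, and on the quadrature rule and dual control set introduced below. Unless stated otherwise, they do not depend on $U$, on the mesh, or on the point considered.

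Let $\cH_\Lambda$ be the convex set of functions
\[
H(R)=\frac12\int_R^\infty s(R')^2\,\mathrm dR',\qquad R>0,
\]
where $s\ge0$ is nonincreasing, $\theta(R):=Rs(R)$ is nondecreasing, and $s,\theta\le\Lambda$. For such $H$ we write
\[
\kappa:=s\theta=Rs^2,\qquad m:=H+\kappa/2,\qquad\ell:=\log R,\qquad H(0):=H(0+).
\]
Either $s\equiv0$, or $s>0$ and $\log s$, $\log\theta$, $\log\kappa$ are $1$-Lipschitz functions of $\ell$. Moreover
\begin{equation}\label{eq:H}
\partial_\ell H=-\kappa/2,\qquad\kappa\le\Lambda^2e^{-|\ell|},\qquad0\le H\le m\le\Lambda s.
\end{equation}
The last bound follows by integrating $s(R')^2\le\min(s(R),\Lambda/R')^2$ over $R'>R$.

We call $(\sr,\sH)$ an \emph{admissible pair} if $\sH(t,\cdot)\in\cH_\Lambda$ for all $t$, and $\sr(t)$ and $\sH(t,R)$ are $\beta$-H\"older in $t$, uniformly in $R$. The functions $s,m$ belonging to $\sH$ are denoted by $\mathsf s,\mathsf m$.

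\begin{lem}\label{lem:ham}
Let (H1) to (H3) hold and put
\begin{equation}\label{eq:ham}
\sH(t,R):=\max_{a\in\bar A}\Big\{\mu(t,a)-\frac R2|\sigma(t)^\top a|^2\Big\}.
\end{equation}
Let $a=a(t,R)$ be the unique maximizer and $\pi=\sigma(t)^\top a$. Then $(r,\sH)$ is admissible, $\mathsf s=|\pi|$, $\mathsf m=\mu(t,a)$, and
\begin{equation}\label{eq:foc}
\max_{a'\in\bar A}\big\{\mu(t,a')-R\,\pi^\top\sigma(t)^\top a'\big\}=\mathsf m-R\,\mathsf s^2.
\end{equation}
\end{lem}

\begin{proof}
The first order condition reads $\mu(t,a')-\mu(t,a)\le R\pi^\top(\sigma^\top a'-\pi)$ for all $a'\in\bar A$. Taking $a'=0$ gives $R|\pi|\le\Lambda$. Adding the conditions for two values $R,R'$ gives $(R\pi-R'\pi')^\top(\pi-\pi')\le0$, and hence
\[
(R|\pi|-R'|\pi'|)(|\pi|-|\pi'|)\le0.
\]
So $|\pi|$ is nonincreasing and $R|\pi|$ is nondecreasing in $R$. The envelope theorem gives $\partial_R\sH=-|\pi|^2/2$, and $0\le\sH\le\Lambda^2/(2R)$. Thus $\sH(t,\cdot)\in\cH_\Lambda$ with the stated $\mathsf s$ and $\mathsf m$, and \eqref{eq:foc} holds. Finally $R|a|^2\le C$, so using $a(t,R)$ as a competitor at another time shows the H\"older continuity.
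\end{proof}

For a function $w$ of the wealth, let $R_w:=-xw_{xx}/w_x$ be its relative risk aversion. We call $U$ \emph{regular} if it is smooth, $U'>0$, and $R_U$ is positive, constant near $0$ and constant near $\infty$.

A \emph{$\delta$-solution} for $(\sr,\sH,U)$ is a smooth function $w$ on $[0,T]\times(0,\infty)$ such that $w_x>0$, $\inf R_w>0$, the first and second derivatives of $\log w_x$ with respect to $(t,\log x)$ are bounded, and
\begin{equation}\label{eq:delta}
\big|w_t+xw_x\big(\sr(t)+\sH(t,R_w)\big)\big|\le\delta\,xw_x,\qquad w(T,\cdot)=U.
\end{equation}

\begin{lem}\label{lem:ver}
If $w$ is a $\delta$-solution for $(r,\sH,U)$, with $\sH$ given by \eqref{eq:ham}, then
$w(t,e^{-\delta T}x)\le v(t,x)\le w(t,e^{\delta T}x)$.
\end{lem}

\begin{proof}
Let $w^\pm(t,x)=w(t,e^{\pm\delta(T-t)}x)$. The drift of $w^\pm(t,X_t)$ is
\[
w^\pm_t+xw^\pm_x\Big(r+\mu(t,\alpha_t)-\tfrac12R_{w^\pm}|\sigma^\top\alpha_t|^2\Big).
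\]
The functions $xw^\pm_x$ grow at most polynomially in $x$ and $1/x$, and all moments of $X$ and $1/X$ are bounded uniformly in $\alpha$. For $w^+$ the drift is nonpositive, so $v\le w^+$.

For $w^-$, take a fine partition of $[t,T]$. At each of its points choose a value in $A$ which nearly attains the maximum in \eqref{eq:ham} for the current value of $R_{w^-}$, and keep it until the next point. Since $R_{w^-}$ is bounded and Lipschitz in $(t,\log x)$, the negative part of the drift can be made arbitrarily small in $L^1$. Hence $v\ge w^-$.
\end{proof}

\section{The numerical scheme}\label{sec:scheme}

\subsection{Description of the scheme}
Let $h=T/N$, $t_n=nh$ and $M\ge2$. Let $\zeta\in\R^d$ have independent components, distributed according to the $M$-point Gauss--Hermite rule for the standard normal law. We use only the following facts: for each unit vector $\ee$, the variable $\xi=\ee^\top\zeta$ is bounded and symmetric, $\E\xi^2=1$, and $\E\xi^4=3$ if $M\ge3$. The time-discrete scheme of \cite{PR2} is
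\begin{equation}\label{eq:V}
\begin{gathered}
V(t_n,x)=\sup_{a\in A}\E\,V(t_{n+1},x\sX_n(a)),\qquad V(T,\cdot)=U,\\
\sX_n(a):=1+h\big(r(t_n)+\mu(t_n,a)\big)+\sqrt h\,a^\top\sigma(t_n)\zeta.
\end{gathered}
\end{equation}
Throughout, $h\le h_0$ with $h_0$ small, so that in particular all one-step returns lie in $[1/2,2]$.

By induction $V(t_n,\cdot)$ is nondecreasing and concave. Indeed, for $x=(x_1+x_2)/2$ and $a=(x_1a_1+x_2a_2)/(2x)$ one has $2x\sX_n(a)\ge x_1\sX_n(a_1)+x_2\sX_n(a_2)$. By continuity, $A$ may therefore be replaced by $\bar A$ in \eqref{eq:V}. We set
\[
\Eh:=h^\beta\quad\text{if }M\ge3,\qquad\Eh:=h^\beta\log(1/h)\quad\text{if }M=2.
\]

\subsection{An \textit{a priori} upper bound for $v$}\label{sec:upper}
The following estimate is stated for any admissible pair, so that it applies to the dual scheme too.

\begin{prop}\label{prop:main}
Let $(\sr,\sH)$ be admissible and $U$ regular. Let $F_0,\dots,F_N=U$ be nondecreasing functions on $(0,\infty)$. Suppose that for every $n<N$ and $R>0$ there is a unit vector $\ee$ such that, for all $x>0$,
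\begin{equation}\label{eq:super}
F_n(x)\ge\E F_{n+1}\Big(x\big[1+h(\sr(t_n)+\mathsf m(t_n,R))+\sqrt h\,\mathsf s(t_n,R)\,\ee^\top\zeta\big]\Big).
\end{equation}
Then there is a $Ch^\beta$-solution $w$ for $(\sr,\sH,U)$ such that $F_n(e^{C\Eh}x)\ge w(t_n,x)$ for all $n$ and $x$. The constants $C$ and $h_0$ depend only on the pair, on $T$ and on the law of $\zeta$.
\end{prop}

By Lemma \ref{lem:ham}, the functions $V(t_n,\cdot)$ satisfy \eqref{eq:super}. So the proposition and Lemma \ref{lem:ver} give, for regular $U$,
\begin{equation}\label{eq:primal}
v(t_n,x)\le V(t_n,e^{C\Eh}x).
\end{equation}
The rest of this section proves the proposition. We first remove the interest rate and smooth the Hamiltonian.

Let $c_n=1+h\sr(t_n)$ and $H_n(R)=\sH(t_n,R/c_n)/c_n$. Then $H_n\in\cH_{2\Lambda}$ and $|H_n-\sH(t_n,\cdot)|\le Ch$. The functions $s,m$ of $H_n$ are $\mathsf s(t_n,R/c_n)/c_n$ and $\mathsf m(t_n,R/c_n)/c_n$. Mollify $H_n$ in the variable $\ell$ and add a small positive multiple of $1/(1+R)$. This gives a smooth $\bar H_n\in\cH_{3\Lambda}$ with $s>0$, and we can arrange that $H,s,m$ change by at most $h^2$, uniformly in $R$.

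Join $\bar H_n$ to $\bar H_{n+1}$ on $[t_n,t_{n+1}]$ by convex combinations, with smooth weights which are constant near the end points and have slope at most $2/h$. After renaming $3\Lambda$ as $\Lambda$, we have a smooth function $H$ with $|H-\sH|\le Ch^\beta$ and
\begin{equation}\label{eq:smooth}
H(t,\cdot)\in\cH_\Lambda,\qquad s>0,\qquad|H_t|\le K,\qquad K\ge1,
\end{equation}
where $K=Ch^{\beta-1}$. We may assume $Kh\le1$. \emph{No constant below depends on $K$.}

Put $f_n(z)=F_n\big(e^{z+(N-n)h^2}/(c_n\cdots c_{N-1})\big)$. The smoothing changes each return by a factor of at most $e^{h^2}$. So \eqref{eq:super} shows that for every $n<N$ and $R'>0$ there is a unit vector $\ee$ such that, for all $z\in\R$,
\begin{equation}\label{eq:Z}
f_n(z)\ge\E f_{n+1}(Z),\qquad Z:=z+\log\big(1+h\,m(t_n,R')+\sqrt h\,s(t_n,R')\,\ee^\top\zeta\big).
\end{equation}

Next we solve the HJB equation for $H$ in the variable $z=\log x$. Consider, backward in time,
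\[
R_t=\partial_z^2\big[H(t,R)\big]+\partial_z\big[(1-R)H(t,R)\big],\qquad R(T,z)=R_U(e^z).
\]
Modify the coefficients outside $[\min R_U,\max R_U]$ so that the equation is uniformly parabolic, with coefficients bounded together with all their derivatives. It then has a solution which is bounded with all its derivatives, by \cite[Chapter V, Theorem 8.1]{LSU} and the Schauder estimates. By the maximum principle the solution stays in that interval.

Let $u(t,z)=H(t,R(t,z))$. Define $p$ and $w$ by
\[
p_t=-u_z-(1-R)u,\quad p(T,z)=\log U'(e^z),\qquad w_t=-e^{z+p}u,\quad w(T,z)=U(e^z).
\]
Comparing time derivatives gives $p_z=-R$ and $w_z=e^{z+p}$. Consequently
\begin{gather}
w_t+uw_z=0,\qquad w_{zz}=(1-R)w_z,\label{eq:w}\\
u_t+\tfrac12s^2u_{zz}+\big(u+\tfrac12s^2-\tfrac12\kappa\big)u_z=H_t.\label{eq:u}
\end{gather}
Here and below, functions of $(t,R)$ written without arguments are evaluated at $(t,R(t,z))$. As a function of $x=e^z$, $w$ is increasing and concave, with relative risk aversion $R$.

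Take a smooth $\bar r$ with $|\bar r-\sr|\le h^\beta$. Then $w(t,\log x+\int_t^T\bar r)$ is a $Ch^\beta$-solution, and $\log(c_n\cdots c_{N-1})=\int_{t_n}^T\bar r+O(h^\beta)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
f_n(z+C\Eh)\ge w(t_n,z)\qquad\text{for all }n,z.
\end{equation}

\subsection{Local estimates}
Condition \eqref{eq:smooth} implies
\begin{equation}\label{eq:ktime}
\big|\sqrt{\kappa(t,R)}-\sqrt{\kappa(t',R)}\big|\le C\sqrt{K|t-t'|}.
\end{equation}
Indeed, for $j>0$ the quotient $2(H(t,R)-H(t,e^jR))/j$ lies between $e^{-j}\kappa(t,R)$ and $e^j\kappa(t,R)$. Hence $\kappa(t,R)\le e^{2j}\kappa(t',R)+4e^jK|t-t'|/j$, and we take $j^2=\min(1,K|t-t'|/\kappa(t',R))$.

For $t<T$ define
\[
\omega(t,R):=\Big(K+\frac{\sqrt{\kappa(t,R)}}{T-t}\Big)^{1/2},\qquad\cG:=\frac{4u_z^2}R=\kappa s^2\ell_z^2.
\]
A subscript $0$ on a function denotes its value at a base point $(t_0,z_0)$, which in Lemma \ref{lem:reg} is any point with $t_0<T$. The next two lemmas are proved in Appendix \ref{app}.

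\begin{lem}\label{lem:reg}
One has $\cG\le C\omega^2$ on $[0,T)\times\R$. Moreover, there is $c>0$ such that $\rho:=c\sqrt\kappa/\omega\le1$ has the following property. If $t\ge0$, $|t-t_0|\le\rho_0^2$ and $|z-z_0|\le s_0\rho_0$, then $t<T$ and
\begin{gather*}
\kappa\asymp\kappa_0,\qquad|u-u_0|\le C\kappa_0,\qquad|u_z|\le C\theta_0/\rho_0,\\
|\log w_z(t,z)-\log w_z(t_0,z_0)|\le C\big(|z-z_0|/s_0+|t-t_0|^{1/2}\big).
\end{gather*}
\end{lem}

We call this set of points $(t,z)$ the \emph{cylinder} of $(t_0,z_0)$.

\begin{lem}\label{lem:cons}
There are $\epsilon_*,C_1>0$ with the following property. Take $(t_n,z)$ as base point and suppose that $\epsilon:=\sqrt h/\rho_0\le\epsilon_*$. Let $Z$ be as in \eqref{eq:Z}, with $R'=R_0$ and any unit vector $\ee$. Put
\[
\Delta u:=u(t_{n+1},Z)-u_0,\qquad\cR:=\sqrt K\omega_0+\omega_0^2\epsilon^{1/2}.
\]
Let $\cR'=0$ if $M\ge3$, and $\cR'=\omega_0^2+\sqrt K\omega_0\log(1/h)$ if $M=2$. Then
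\begin{gather}
|\Delta u|\le C\kappa_0\epsilon,\qquad|\E\Delta u|\le Ch\cR,\qquad\E(\Delta u)^2\ge\kappa_0h\,(\cG_0/8-C\cR),\label{eq:du}\\
\E w(t_{n+1},Z)\ge w(t_n,z)-C_1h^2(\cG_0+\cR+\cR')\,w_z(t_n,z).\label{eq:dw}
\end{gather}
\end{lem}

\subsection{The corrector and the one-step estimate}
For $n<N$ write $\tau=T-t_n$, $J_n=1+\log(T/\tau)$ and $\bar\omega_n=(K+1/\tau)^{1/2}$. Let
\[
\delta_n:=Kh\,\tau^{-3/4}+(h/\tau)^{5/4}\qquad\text{if }M\ge3.
\]
If $M=2$, add $h/\tau+Kh\,\tau^{-1/2}\log(1/h)$ to this expression. In both cases $\max_nh\delta_n\to0$ as $h\to0$, and
\begin{equation}\label{eq:sum}
h\sum_{n<N}\delta_n\le C\Eh,\qquad J_n^2\,h\sqrt K\,\bar\omega_n\le C\delta_n.
\end{equation}
By Lemma \ref{lem:reg} and \eqref{eq:H},
\begin{equation}\label{eq:u2}
|(u^2)_z|=u\sqrt{R\,\cG}\le C\sqrt\kappa\,\omega\le C\bar\omega_n\qquad\text{whenever }T-t\ge\tau/2.
\end{equation}

The term $h^2\cG_0$ in \eqref{eq:dw} can be of size $h^2/\tau$. To absorb it we introduce
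\[
\Psi_n(y):=\max_{|\ell|\le J_n}\int_0^\ell\big(H(t_n,e^{\ell'})-y\big)\,\mathrm d\ell',\qquad\psi_n(z):=\Psi_n(u(t_n,z)).
\]
The function $\Psi_n$ is nonnegative and $J_n$-Lipschitz on $\R$. Since $J_{n+1}\ge J_n$,
\begin{equation}\label{eq:Psitime}
\Psi_{n+1}\ge\Psi_n-KhJ_n.
\end{equation}
For $y=H(t_n,e^\ell)$ the maximum is attained only at the projection $\bar\ell$ of $\ell$ on $[-J_n,J_n]$, and $\Psi_n'(y)=-\bar\ell$. On the range of $H(t_n,\cdot)$ we thus have $\int|\Psi_n'|^4\,\mathrm dy\le\frac12\int\ell^4\kappa\,\mathrm d\ell\le C$. As $\Psi_n(H(t_n,1))=0$, it follows that
\begin{equation}\label{eq:holder}
0\le\psi_n\le C,\qquad|\Psi_n(y)-\Psi_n(y')|\le C|y-y'|^{3/4}\quad\text{on the range of }H(t_n,\cdot).
\end{equation}

\begin{lem}\label{lem:step}
There is a constant $C_*>0$ with the following property. For every $n\le N-2$ and $z\in\R$ one can choose $R'>0$ so that, for every unit vector $\ee$ and with $Z$ as in \eqref{eq:Z}, some function $Z'$ of $\zeta$ satisfies
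\begin{align}
Z'-C_*h\,\psi_{n+1}(Z')&\le Z-C_*h\,\psi_n(z)+Ch\delta_n,\label{eq:step1}\\
\E w(t_{n+1},Z')&\ge w(t_n,z-Ch\delta_n).\label{eq:step2}
\end{align}
\end{lem}

\begin{proof}
Take $(t_n,z)$ as base point and write $J=J_n$ and $\epsilon=\sqrt h/\rho_0$. By \eqref{eq:H} there is $C_0$ such that $Z$ always lies in
\[
I(R'):=\{z':|z'-z|\le C_0\sqrt h\,s(t_n,R')\}.
\]
Decrease $\epsilon_*$ so that $(C_0+1)\epsilon_*\le1$, and so that \eqref{eq:du} gives $|\Delta u|\le\kappa_0$.

\smallskip
\emph{Case 1: $\epsilon\le\epsilon_*$.} Choose $R'=R_0$. We first check that
\begin{equation}\label{eq:Rsum}
(1+|\bar\ell_0|)\,h\cR+h\cR'\le C\delta_n.
\end{equation}
The bound for $\cR'$ is built into $\delta_n$, and the term $\sqrt K\omega_0$ is covered by \eqref{eq:sum}. So is the term $\omega_0^2\epsilon^{1/2}$ if $\omega_0^2\le2K$. Otherwise $\omega_0^2\le2\sqrt{\kappa_0}/\tau$, and then
\[
\omega_0^2\epsilon^{1/2}\le C\kappa_0^{3/8}h^{1/4}\tau^{-5/4}.
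\]
Since $(1+|\ell_0|)\kappa_0^{3/8}\le C$ by \eqref{eq:H}, this proves \eqref{eq:Rsum}.

Let $\chi=1$ if $|\ell_0|\le J-1$, and $\chi=0$ otherwise. Define
\[
\Theta:=-\bar\ell_0\,\Delta u+\chi\,\frac{(\Delta u)^2}{4\kappa_0},\qquad Z':=Z+C_*h\,\Theta,\qquad C_*:=32C_1.
\]
Use $\ell=\bar\ell_0-\chi\Delta u/\kappa_0$ in the definition of $\Psi_n$. For $|\ell'-\ell_0|\le1$ we have $|H(t_n,e^{\ell'})-u_0|\le\frac e2\kappa_0|\ell'-\ell_0|$, and $1-e/4>1/4$. This gives
\begin{equation}\label{eq:gain}
\Psi_n(u_0+\Delta u)\ge\psi_n(z)+\Theta.
\end{equation}
If $\chi=0$, then $\kappa_0\le\Lambda^2\tau/T$, so $h\cG_0\le Ch\omega_0^2\le C\delta_n$. For either value of $\chi$, \eqref{eq:du} and \eqref{eq:Rsum} therefore give
\begin{equation}\label{eq:Theta}
\E\Theta\ge\frac{h\cG_0}{32}-C\delta_n,\qquad|\Theta|\le C(1+|\bar\ell_0|)\kappa_0\epsilon\le C\omega_0\sqrt h.
\end{equation}

In particular $|Z'-Z|\le ChJ\kappa_0\epsilon\le s_0\sqrt h$ for small $h$, because $\kappa_0\le\Lambda s_0$ and $J\le1+\log N$. So $(t_{n+1},Z)$ and $(t_{n+1},Z')$ lie in the cylinder of the base point. By Lemma \ref{lem:reg} and $\omega_0\sqrt h\le C$,
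\[
|u(t_{n+1},Z')-u(t_{n+1},Z)|\le C\frac{\theta_0}{\rho_0}\,hJ\kappa_0\epsilon\le CJh^{3/2}\omega_0^2\le CJh\bar\omega_n.
\]
Combining this with \eqref{eq:Psitime}, \eqref{eq:gain}, \eqref{eq:sum} and the Lipschitz bound for $\Psi_n$, we get $\psi_{n+1}(Z')\ge\psi_n(z)+\Theta-C\delta_n$. This is \eqref{eq:step1}.

Between $Z$ and $Z'$, Lemma \ref{lem:reg} gives $w_z(t_{n+1},\cdot)=w_z(t_n,z)(1+O(\sqrt h))$. By \eqref{eq:dw}, \eqref{eq:Rsum} and \eqref{eq:Theta},
\[
\frac{\E w(t_{n+1},Z')-w(t_n,z)}{w_z(t_n,z)}\ge-C_1h^2\cG_0+\frac{C_*}{32}h^2\cG_0-Ch^2\omega_0-Ch\delta_n\ge-Ch\delta_n.
\]
Concavity in $e^z$ gives $w(t_n,z-2y)\le w(t_n,z)-yw_z(t_n,z)$ for $0\le y\le1/2$, and \eqref{eq:step2} follows.

\smallskip
\emph{Case 2: $\epsilon>\epsilon_*$.} Now we take $Z'=Z$. Put
\[
\eta:=Kh+h\tau^{-1/2}+(h/\tau)^2.
\]
Then $h\le\eta\le C$, $h\bar\omega_n\le\eta\le C\delta_n$, and $\min(J\eta,\eta^{3/4})\le C\delta_n$. For $t\in[t_n,t_{n+1}]$ we have $T-t\ge\tau/2$, and so
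\begin{equation}\label{eq:homega}
h\omega^2\le\eta+2\sqrt{\eta\kappa}.
\end{equation}
In the present case $\kappa_0\le Ch\omega_0^2$, hence $\kappa_0\le C\eta$. More generally,
\begin{equation}\label{eq:small}
t_*\in[t_n,t_{n+1}],\quad R_*=R(t_*,z_*),\quad z_*\in I(R_*)\quad\Longrightarrow\quad\kappa(t_*,R_*)\le C\eta.
\end{equation}
Indeed, suppose that $\kappa(t_*,R_*)/\eta$ exceeds a large constant. Then $h/\rho^2$ is small at $(t_*,z_*)$ by \eqref{eq:homega}, and $s(t_n,R_*)\le2s(t_*,R_*)$ by \eqref{eq:ktime}. So $(t_n,z)$ lies in the cylinder of $(t_*,z_*)$, and $\kappa(t_*,R_*)\le C\kappa_0$.

On the segment $[t_n,t_{n+1}]\times\{z\}$, \eqref{eq:small} and \eqref{eq:homega} give $\kappa+h\omega^2\le C\eta$. Traverse the segment by steps $t\mapsto t+\rho^2$. Finitely many suffice, since $\rho$ is continuous and positive. By Lemma \ref{lem:reg}, a complete step changes $u$ by at most $C\kappa\le C\omega^2\rho^2\le C\eta\rho^2/h$. The last, incomplete step changes it by at most $C\eta$. Hence
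\begin{equation}\label{eq:vert}
|u(t,z)-u_0|\le C\eta\qquad(t_n\le t\le t_{n+1}).
\end{equation}

The mean of $R(t_{n+1},\cdot)$ over $I(R')$ is continuous in $R'$ and stays in a compact subset of $(0,\infty)$. We can therefore choose $R'$ equal to this mean. Write $I=I(R')$ and $\kappa'=\kappa(t_n,R')$. There is $z_*\in I$ with $R(t_{n+1},z_*)=R'$, so \eqref{eq:small} and \eqref{eq:ktime} give $\kappa(t_{n+1},R')+\kappa'\le C\eta$.

Let $o$ be the oscillation of $u(t_{n+1},\cdot)$ on $I$. Since $|\partial_\ell\kappa|\le2|\partial_\ell H|$, we have $\kappa\le C\eta+2o$ on $\{t_{n+1}\}\times I$. The bound $|u_z|\le C\omega\sqrt R$, the Cauchy--Schwarz inequality and \eqref{eq:homega} yield
\[
o^2\le C|I|^2R'\sup_I\omega^2\le C\kappa'\sup_Ih\omega^2\le C\eta(\eta+o).
\]
Thus $o\le C\eta$. Together with \eqref{eq:vert} this gives
\begin{equation}\label{eq:close}
|u(t_{n+1},Z)-u_0|\le C\eta,\qquad m(t_n,R')\ge H(t_n,R')\ge u_0-C\eta.
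\end{equation}
The number $u(t_{n+1},Z)$ is within $Kh$ of the range of $H(t_n,\cdot)$. By \eqref{eq:Psitime}, \eqref{eq:holder} and the Lipschitz bound for $\Psi_n$,
\[
\psi_{n+1}(Z)\ge\psi_n(z)-2KhJ-C\min(J\eta,\eta^{3/4})\ge\psi_n(z)-C\delta_n.
\]
This is \eqref{eq:step1}.

To prove \eqref{eq:step2}, translate $z$ and apply an increasing affine map to $w$, so that $z=0$, $w(t_{n+1},0)=0$ and $w_z(t_{n+1},0)=1$. The derivative of $w(t_{n+1},\cdot)$ with respect to the wealth is $e^p$, and $|p|\le R'|I|\le C\sqrt h\,\theta(t_n,R')$ on $I$. Hence $w(t_{n+1},Z)\ge e^Z-1-Ch\kappa'$, and by \eqref{eq:close}
\[
\E w(t_{n+1},Z)\ge hu_0-Ch\eta.
\]
On the other hand, $w(t_{n+1},y)\le e^y-1$ for all $y$ by concavity. Let $\delta=C_2\eta$, with $C_2$ large and then $h_0$ small. We obtain
\[
\E w(t_{n+1},Z)\ge w\big(t_{n+1},h(u_0-\delta)\big).
\]
Finally consider the line $z(t)=-2h\delta+(u_0+\delta)(t-t_n)$, which ends at $h(u_0-\delta)$ at time $t_{n+1}$. On it $|z(t)|\le2h(u_0+\delta)$. For large $C_2$, \eqref{eq:vert} and \eqref{eq:u2} give
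\[
u(t,z(t))^2\le(u_0+C\eta)^2+C\eta(u_0+\delta)\le(u_0+\delta)^2.
\]
By \eqref{eq:w}, $w$ is nondecreasing along the line. This proves \eqref{eq:step2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We show by backward induction that, for $n\le N-1$ and all $z$,
\begin{equation}\label{eq:ind}
f_n\big(z-C_*h\psi_n(z)+k_n\big)\ge w(t_n,z),
\end{equation}
where $k_{N-1}=Ch$ and $k_n=k_{n+1}+Ch\delta_n$.

Letting $R'\to\infty$ in \eqref{eq:Z} gives $f_{N-1}\ge f_N=w(T,\cdot)$. Since $u\le\Lambda^2$, \eqref{eq:w} gives $w(t_{N-1},z)\le w(T,z+\Lambda^2h)$. As $\psi_{N-1}\le C$, \eqref{eq:ind} holds for $n=N-1$.

Assume \eqref{eq:ind} for $n+1$. Given $z$, take $R'$ from Lemma \ref{lem:step} and the corresponding $\ee$ from \eqref{eq:Z}. Since $f_{n+1}$ is nondecreasing,
\begin{align*}
f_n\big(z-C_*h\psi_n(z)+k_{n+1}+Ch\delta_n\big)&\ge\E f_{n+1}\big(Z'-C_*h\psi_{n+1}(Z')+k_{n+1}\big)\\
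&\ge\E w(t_{n+1},Z')\ge w(t_n,z-Ch\delta_n).
\end{align*}
Now replace $z$ by $z+Ch\delta_n$. By \eqref{eq:u2} and \eqref{eq:sum},
\[
|\psi_n(z+Ch\delta_n)-\psi_n(z)|\le CJ_n(\bar\omega_nh\delta_n)^{1/2}\le C\delta_n,
\]
and \eqref{eq:ind} follows for $n$. As $\psi_n\ge0$ and $k_n\le C\Eh$, we obtain \eqref{eq:goal}.
\end{proof}

\section{Duality-based error estimates}\label{sec:dual}

\subsection{The dual scheme}
Following \cite{CL,PR2}, put
\[
\widetilde g(t,\gamma):=\sup_{a\in A}\{g(t,a)-a^\top\gamma\},\qquad\widetilde U(y):=\sup_{x>0}\{U(x)-xy\}.
\]
For a compact set $\Gamma\subset\R^d$ the dual scheme is
\begin{gather*}
\widetilde V(t_n,y)=\inf_{\gamma\in\Gamma}\E\,\widetilde V(t_{n+1},y\sY_n(\gamma)),\qquad\widetilde V(T,\cdot)=\widetilde U,\\
\sY_n(\gamma):=1-h\big(r(t_n)+\widetilde g(t_n,\gamma)\big)-\sqrt h\,\big[\sigma(t_n)^{-1}(b(t_n)-r(t_n)\one+\gamma)\big]^\top\zeta.
\end{gather*}
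The function $\widetilde V(t_n,\cdot)$ is nonincreasing. Its conjugate and the numerical duality gap are
\[
V^*(t_n,x):=\inf_{y>0}\{\widetilde V(t_n,y)+xy\},\qquad G^h:=V^*-V.
\]
As noted in \cite{PR2}, the gap need not tend to zero if $\Gamma$ is too small. We assume:
\begin{itemize}
\item[\bf(H5)] $\Gamma$ contains $\sigma(t)\vartheta-b(t)+r(t)\one$ for all $t\in[0,T]$ and $|\vartheta|\le\Lambda$.
\end{itemize}
Here $\Lambda$ is again the constant fixed in Section \ref{sec:setting}. Any sufficiently large ball will do, whatever the utility.

We recall the approximate weak duality from \cite[Section 4.4]{PR2}. One has
\[
\E[\sX_n(a)\sY_n(\gamma)]=1+h\big(g(t_n,a)-a^\top\gamma-\widetilde g(t_n,\gamma)\big)+O(h^2)\le1+Ch^2.
\]
Starting from $U(x)\le\widetilde U(y)+xy$, backward induction gives
\begin{equation}\label{eq:weak}
V(t_n,x)\le\widetilde V(t_n,y)+e^{Ch}xy,\qquad\text{that is,}\qquad V(t_n,x)\le V^*(t_n,e^{Ch}x).
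\end{equation}

\subsection{An \textit{a priori} bound for the dual scheme}

\begin{prop}\label{prop:dual}
Let (H1) to (H3) and (H5) hold and let $U$ be regular. Then $V^*(t_n,x)\le v(t_n,e^{C\Eh}x)$ for all $n$ and $x>0$.
\end{prop}

\begin{proof}
With $\sH$ from \eqref{eq:ham}, define
\[
\widetilde\sr(t):=-r(t)-\sH(t,0),\qquad\widetilde\sH(t,R):=\sH(t,0)-\sH(t,1/R).
\]
This transformation exchanges $s$ and $\theta$, so $(\widetilde\sr,\widetilde\sH)$ is admissible. With $\mathsf s,\mathsf m,\sH$ evaluated at $(t,R)$, we have
\begin{equation}\label{eq:refl}
\widetilde{\mathsf s}(t,1/R)=R\,\mathsf s,\qquad\widetilde\sr+\widetilde{\mathsf m}(t,1/R)=-r-(\mathsf m-R\,\mathsf s^2),\qquad\widetilde\sr+\widetilde\sH(t,1/R)=-r-\sH.
\end{equation}
Take $\pi$ from Lemma \ref{lem:ham} at $(t_n,R)$ and let $\gamma=R\sigma\pi-b+r\one$. Then $\gamma\in\Gamma$ by (H5), and $\widetilde g(t_n,\gamma)=\mathsf m-R\,\mathsf s^2$ by \eqref{eq:foc}. So $\sY_n(\gamma)$ is the return in \eqref{eq:super} for the pair $(\widetilde\sr,\widetilde\sH)$ and the parameter $1/R$.

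Write $f^\circ(y)=\inf_{x>0}\{xy-f(x)\}$. The function $U^\circ=-\widetilde U$ is regular, and $U^{\circ\circ}=U$. Apply Proposition \ref{prop:main} to $F_n=-\widetilde V(t_n,\cdot)$. It gives a $Ch^\beta$-solution $\widetilde w$ for $(\widetilde\sr,\widetilde\sH,U^\circ)$ with
\[
\widetilde V(t_n,e^{C\Eh}y)\le-\widetilde w(t_n,y).
\]
Let $w(t,\cdot)=\widetilde w(t,\cdot)^\circ$. Then $V^*(t_n,x)\le w(t_n,e^{C\Eh}x)$. At $x=\widetilde w_y(t,y)$ one has
\[
w_x=y,\qquad w_t=-\widetilde w_t,\qquad R_w=1/R_{\widetilde w}.
\]
By the inverse function theorem and the last identity in \eqref{eq:refl}, $w$ is a $Ch^\beta$-solution for $(r,\sH,U)$. Lemma \ref{lem:ver} completes the proof.
\end{proof}

\subsection{Two-sided bounds for the error and the gap}

\begin{teo}\label{thm:main}
Let (H1) to (H5) hold. Let $\Eh=h^\beta$ if $M\ge3$ and $\Eh=h^\beta\log(1/h)$ if $M=2$. There are $C,h_0>0$, independent of $U$, such that for all $h\le h_0$, $0\le n\le N$ and $x>0$,
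\begin{equation}\label{eq:main}
v(t_n,e^{-C\Eh}x)\le F(t_n,x)\le v(t_n,e^{C\Eh}x)\qquad\text{for }F=V\text{ and }F=V^*.
\end{equation}
In particular, if $U$ is Lipschitz with constant $L$, then
\begin{equation}\label{eq:lip}
|v(t_n,x)-V(t_n,x)|\le CLx\,\Eh,\qquad-CLx\,h\le G^h(t_n,x)\le CLx\,\Eh.
\end{equation}
\end{teo}

\begin{proof}
For regular $U$, \eqref{eq:main} follows from \eqref{eq:primal}, \eqref{eq:weak} and Proposition \ref{prop:dual}.

For general $U$, let $U'$ be the right derivative. Let $\phi_j$ be the mollification, in the variable $\log x$ and at scale $1/j$, of $U'((x\vee j^{-1})\wedge j)$. The functions
\[
U_j(x):=U(1)+\int_1^xy^{-1/j}\big(j^{-1}+\phi_j(y)\big)\,\mathrm dy
\]
are regular and converge to $U$ locally uniformly. By (H4) they are bounded by a fixed polynomial in $x$ and $1/x$. The moment bounds for $X$ and $1/X$ give $v_j\to v$. Also $V_j\to V$, because for fixed $h$ and $x$ the chain stays in a compact subset of $(0,\infty)$.

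Next let $y$ range in a compact subset of $(0,\infty)$. Since $U'(\infty)=0$, large values of $x$ do not contribute to $\widetilde U_j(y)$ for large $j$. By monotonicity, discarding $x<x_1$ changes $\widetilde U_j(y)$ by at most $x_1y$. Hence $\widetilde U_j\to\widetilde U$ locally uniformly, and so $\widetilde V_j\to\widetilde V$ locally uniformly.

The same argument shows that $V_j^*\to V^*$. Small values of $y$ are handled by monotonicity. Large ones are excluded by $\widetilde V_j(t_n,y)+xy\ge V_j(t_n,x/2)+xy/4$, which follows from \eqref{eq:weak}. Since the constants do not depend on $j$, \eqref{eq:main} passes to the limit.

If $U$ is $L$-Lipschitz, then $v$ and $V$ are $CL$-Lipschitz in $x$, because the wealth is linear in $x$ for each policy. So \eqref{eq:lip} follows from \eqref{eq:main} and \eqref{eq:weak}.
\end{proof}

\begin{remark}
The bounds for $V$ need only (H1) to (H4), since we are free to choose $\Gamma$. No truncation of non-Lipschitz utilities is required. For $U=\log$, \eqref{eq:main} gives $|v-V|+|G^h|\le C\Eh$. For $U(x)=x^q/q$ with $q<1$, $q\ne0$, it gives $|v-V|+|G^h|\le C_qx^q\Eh$.
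\end{remark}

\subsection{The fully discrete scheme}
Let $x_j=y_j=j\Delta x$ for $j\ge0$, and let $\mathcal I$ denote linear interpolation on this grid. Lipschitz functions are extended to $0$ by continuity. The fully discrete schemes and their gap are
\begin{align*}
W(t_n,x_j)&=\sup_{a\in A}\E\,\mathcal I[W](t_{n+1},x_j\sX_n(a)),&W(T,x_j)&=U(x_j),\\
\widetilde W(t_n,y_j)&=\inf_{\gamma\in\Gamma}\E\,\mathcal I[\widetilde W](t_{n+1},y_j\sY_n(\gamma)),&\widetilde W(T,y_j)&=\widetilde U(y_j),\\
G^{h,\Delta x}(t_n,x_j)&=\inf_{i\ge1}\{\widetilde W(t_n,y_i)+x_jy_i\}-W(t_n,x_j).
\end{align*}

\begin{teo}\label{thm:full}
Let (H1) to (H5) hold, let $U$ be $L$-Lipschitz, and let $h\le h_0$. At every grid point $(t_n,x)$ with $x>0$,
\[
-CLx\,\Eh\le v-W\le CLx\,\Eh+CL\frac{\Delta x}{\sqrt h}.
\]
If $U'$ is $L'$-Lipschitz, the last term can be replaced by $CL'\Delta x^2/h$. If $\widetilde U$ is $\widetilde L$-Lipschitz, then
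\[
-CLx\,h\le G^{h,\Delta x}\le CLx\,\Eh+C(L+\widetilde L)\frac{\Delta x}{\sqrt h}+x\Delta x.
\]
\end{teo}

\begin{proof}
Since $V$ is concave, $\mathcal I[V]\le V$, and so $W\le V$ by induction.

For the other direction we use the familiar interpretation of interpolation as a random transition \cite{KD}. Take a nearly optimal policy $(a_k)$ for $V(t_n,x)$, depending only on the past increments $\zeta_n,\dots,\zeta_{k-1}$, and let $X_k$ be its wealth. Let $X'_k$ use the same controls and increments, but round it after each step to a neighbouring grid point, with the interpolation weights as probabilities. Then $W(t_k,X'_k)$ is a supermartingale, so $W(t_n,x)\ge\E U(X'_N)$.

Each rounding error is centred given all the increments and the earlier roundings, and has variance at most $\Delta x^2/4$. Thus $D_k=X'_k-X_k$ satisfies
\[
\E[D_N\mid\zeta_n,\dots,\zeta_{N-1}]=0,\qquad\E D_{k+1}^2\le(1+Ch)\E D_k^2+\Delta x^2/4.
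\]
Hence $\E D_N^2\le C\Delta x^2/h$ and $V-W\le CL\Delta x/\sqrt h$. If $U'$ is Lipschitz, Taylor's formula at $X_N$ gives $V-W\le CL'\Delta x^2/h$. The error bounds now follow from \eqref{eq:lip}.

The same coupling gives $\widetilde W\le\widetilde V+C\widetilde L\Delta x/\sqrt h$. Rounding $y$ up to the grid increases $\widetilde V(t_n,y)+xy$ by at most $x\Delta x$. This proves the upper bound for the gap. Since $\mathcal I$ is monotone and preserves affine functions, the first inequality in \eqref{eq:weak} also holds with $\widetilde W$ in place of $\widetilde V$. Therefore $G^{h,\Delta x}\ge V(t_n,e^{-Ch}x)-V(t_n,x)\ge-CLxh$.
\end{proof}

\begin{remark}
Let $\beta=1$ and $M\ge3$. For Lipschitz $U$, the choice $\Delta x=h^{3/2}$ gives an error of order $1$ in $h$ and $2/3$ in $\Delta x$. The corresponding orders in \cite{PR2} are below $1/2$ and $1/3$ for every $M$. If $U'$ is Lipschitz too, $\Delta x=h$ gives order $1$ in both.
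\end{remark}

\section{Examples}\label{sec:ex}

Let $d=1$, $T=1$, $\sigma=1$, $b=r$, $g=0$, $A=\Gamma=[-1,1]$ and $U=\log$. By Jensen's inequality, $a=0$ and $\gamma=0$ are optimal. For every $M$,
\begin{gather*}
v(0,x)=\log x+\int_0^1r(t)\,\mathrm dt,\\
V(0,x)=\log x+\sum_{n<N}\log(1+hr(t_n)),\qquad V^*(0,x)=\log x-\sum_{n<N}\log(1-hr(t_n)).
\end{gather*}

\subsection*{Example 1: constant coefficients}
For $r\equiv1$ we get $v-V\sim h/2$ and $G^h\sim h$ at time $0$. So order one cannot be improved, for the error or for the gap.

\subsection*{Example 2: H\"older coefficients}
For $\beta<1$ take the $\beta$-H\"older Weierstrass function $r(t)=\sum_{j\ge0}2^{-\beta j}\cos(2^{j+1}\pi t)$, and let $N=2^k$. Its integral vanishes. The terms with $j<k$ have zero Riemann sum, and the other cosines equal $1$ on the grid. Hence
\[
V(0,x)-v(0,x)=\frac{h^\beta}{1-2^{-\beta}}+O(h).
\]
So the exponent $\beta$ in \eqref{eq:main} cannot be improved.

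\section{Conclusion and perspectives}\label{sec:concl}

Under (H1) to (H5) and with at least three quadrature points, the time-discrete scheme converges at the order given by the time regularity of the coefficients, and the duality gap vanishes at least as fast. For Lipschitz coefficients this is the first order suggested by the experiments in \cite{PR2}.

Our constants come from a compactness argument and are not explicit, so \textit{a posteriori} bounds remain useful for certifying a computation. We have not estimated the errors caused by discretizing the control sets or truncating the space grid. We do not know whether the logarithm for $M=2$ is needed, or whether the gap is of smaller order than $h^\beta$ when $\beta<1$.

\appendix

\section{Proofs of the local estimates}\label{app}

We work under \eqref{eq:smooth}, with the solution $w$ constructed in Section \ref{sec:upper}. Let $Q_\lambda=[0,\lambda^2]\times[-\lambda,\lambda]$. H\"older norms refer to the parabolic distance.

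We use the standard interior estimates for a uniformly parabolic equation $\phi_\htt+\frac12\fa\phi_{\hz\hz}=\ff$ on $Q_1$ with $\fa\in C^{1/2}$ (see \cite[Chapter IV]{LSU}):
\[
\|\phi\|_{C^{2+1/2}(Q_{1/2})}\le C\big(\|\phi\|_\infty+\|\ff\|_{C^{1/2}}\big),\qquad\|\phi_{\hz\hz}\|_{L^6(Q_{1/2})}\le C\big(\|\phi\|_\infty+\|\ff\|_\infty\big).
\]
The equation runs backward in time, so these hold up to $\htt=0$.

\subsection{Rescaling}
Suppose for the moment that
\begin{equation}\label{eq:M}
\cG\le\cM^2\omega^2\quad\text{on }[0,T)\times\R,\qquad\text{for some }\cM\ge1.
\end{equation}
Fix any base point $(t_0,z_0)$ with $t_0<T$. For a small $c_0>0$ put
\[
\rho=\frac{c_0\sqrt{\kappa_0}}{\cM\omega_0},\qquad\nu=\rho\sqrt{K/\kappa_0},\qquad t=t_0+\rho^2\htt,\qquad z=z_0+s_0\rho\,\hz.
\]
Then
\begin{equation}\label{eq:scales}
\nu\le c_0/\cM,\qquad\rho\le\Lambda\nu,\qquad\rho^2\le c_0^2\Lambda(T-t_0)/\cM^2.
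\end{equation}
Normalize so that $z_0=0$, and $w=0$, $w_z=1$ at the base point. We compare $w$ with the solution of constant risk aversion $R_0$,
\[
w^0(t,z):=\varphi\Big(z-\int_{t_0}^tH(t',R_0)\,\mathrm dt'\Big),\qquad\varphi(z):=\int_0^ze^{(1-R_0)z'}\,\mathrm dz',
\]
and set
\[
P:=\hz-\frac{\log w_z-\log w^0_z}{\theta_0\rho}.
\]
The equations for $p$ give $P(0,0)=0$ and
\begin{equation}\label{eq:P}
P_\hz=\frac R{R_0},\qquad u_z=-\frac{\theta_0}{2\rho}\,\fa P_{\hz\hz},\qquad P_\htt+\tfrac12\fa P_{\hz\hz}=\ff,
\end{equation}
where
\[
\fa=\frac{s(t,R)^2}{s_0^2},\qquad\ff=\frac\rho{\theta_0}\big[(1-R)H(t,R)-(1-R_0)H(t,R_0)\big].
\]

\begin{lem}\label{lem:resc}
Assume \eqref{eq:M}. There are $c_0,C>0$, depending only on $\Lambda$, such that $\rho\le1$ and, for $|\htt|,|\hz|\le1$ and $t\ge0$,
\[
|\ell-\ell_0|\le1,\qquad s\asymp s_0,\qquad\kappa\asymp\kappa_0,\qquad|P_\htt|+|P_{\hz\hz}|\le C,\qquad|\ff|\le C\rho.
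\]
Moreover, $\fa$ is $C$-Lipschitz on $Q_1$ for the parabolic distance, and $\|P\|_{C^{2+1/2}(Q_{1/2})}\le C$.
\end{lem}

\begin{proof}
Consider a point with $|\htt|,|\hz|\le1$ and $|\ell-\ell_0|\le1$. For small $c_0$, \eqref{eq:ktime} and \eqref{eq:scales} give $\kappa\asymp\kappa_0$, $s\asymp s_0$, $T-t\asymp T-t_0$, and hence $\omega\asymp\omega_0$. Then \eqref{eq:M} gives $|P_{\hz\hz}|\le Cc_0$. By \eqref{eq:H},
\begin{equation}\label{eq:low}
\partial_\ell\big[(1-R)H\big]=-RH-\tfrac12(1-R)\kappa=O(\theta).
\end{equation}
So $|\ff|\le C\rho$, and $|P_\htt|\le Cc_0$ by \eqref{eq:P}.

At $\htt=0$, a continuity argument in $\hz$ now gives $|P_\hz-1|\le Cc_0$ for $|\hz|\le1$. Consider the largest time interval around $0$, within the stated range, on which $|\ell-\ell_0|\le1$ for all $|\hz|\le1$. Take two times in it with $|\htt-\htt'|\le1$, and compare $P_\hz$ with a difference quotient of $P$ of step $|\htt-\htt'|^{1/2}$. This gives
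\[
|P_\hz(\htt,\hz)-P_\hz(\htt',\hz)|\le Cc_0|\htt-\htt'|^{1/2}.
\]
For small $c_0$ we get $|\ell-\ell_0|\le1/2$ on the interval, which is therefore the whole range.

We have also shown that $P_\hz$ is Lipschitz for the parabolic distance. At fixed $R\asymp R_0$, by \eqref{eq:smooth} and \eqref{eq:ktime}, the ratio $s^2/s_0^2$ changes in time by at most $C\nu|\htt-\htt'|^{1/2}$. Likewise, the expression in \eqref{eq:low} changes by at most $C\theta_0|\htt-\htt'|^{1/2}$. So $\fa$ and $\ff$ are Lipschitz for the parabolic distance, and the Schauder estimate applies.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reg}}
The function $\log\omega$ is $\frac14$-Lipschitz in $\ell$. Define
\[
\Phi(t,R):=\int_0^\infty\min(R,R')\,\omega(t,R')\,R'^{-3/2}\,\mathrm dR'=\sqrt R\int_\R e^{-|j|/2}\,\omega(t,e^jR)\,\mathrm dj.
\]
Then $\sqrt R\,\omega\le\Phi\le8\sqrt R\,\omega$. Let $S$ be the supremum of $|u_z|/\Phi$ over $[0,T)\times\R$. It is finite, since $u_z$ is bounded and $\inf R>0$. We show that $S$ is bounded in terms of $\Lambda$ and $T$.

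If not, there is a sequence of data $(H,K,U)$, satisfying \eqref{eq:smooth} and with $U$ regular, along which $S\to\infty$. Choose base points at which $|u_z|/(S\Phi)\to1$. Condition \eqref{eq:M} holds with $\cM=16S$, and we rescale as above. By \eqref{eq:P},
\begin{equation}\label{eq:touch}
|\fa P_{\hz\hz}|\le\frac{c_0}8\int_0^\infty\min(P_\hz,y')\,\frac{\omega(t,R_0y')}{\omega_0}\,y'^{-3/2}\,\mathrm dy'\qquad\text{on }Q_1.
\end{equation}
At the origin, the ratio of the two sides tends to $1$.

By \eqref{eq:scales}, the numbers $\nu$, $\rho$ and $\rho^2/(T-t_0)$ tend to $0$. Use \eqref{eq:ktime} and the Arzel\`a--Ascoli theorem to pass to a subsequence along which
\[
s(t,R_0y)^2/s_0^2\to\fa_\infty(y),\qquad\omega(t,R_0y)/\omega_0\to\omega_\infty(y),
\]
locally uniformly in $y>0$ and uniformly in $\htt\in[0,1]$. The limits are positive, locally Lipschitz and independent of time. The second ratio is bounded by $C\max(y,1/y)^{1/4}$, so dominated convergence applies in \eqref{eq:touch}.

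By Lemma \ref{lem:resc} we may also assume that $P,P_\hz,P_{\hz\hz},P_\htt$ converge uniformly on $Q_{1/2}$. Denote the limit again by $P$, and put $y=P_\hz$ and $\Sigma=\fa_\infty(y)y_\hz$. Then
\[
P_\htt=-\tfrac12\Sigma,\qquad|\Sigma|\le\Phi_\infty(y):=\frac{c_0}8\int_0^\infty\min(y,y')\,\omega_\infty(y')\,y'^{-3/2}\,\mathrm dy',
\]
with equality at the origin. The function $\Phi_\infty$ is positive and of class $C^2$, with $\Phi_\infty''<0$.

Let $\mathcal L=\partial_\htt+\frac12\partial_\hz(\fa_\infty(y)\,\partial_\hz)$. The forward difference quotients of $P$ in time solve homogeneous equations of this form, with coefficients converging uniformly to $\fa_\infty(y)$. They converge uniformly to $-\Sigma/2$. By the Caccioppoli inequality their $\hz$-derivatives are bounded in $L^2(Q_{1/4})$. Hence $\Sigma_\hz\in L^2(Q_{1/4})$ and $\mathcal L\Sigma=0$ weakly. Also $y_\htt=-\Sigma_\hz/2$, which says that $\mathcal Ly=0$.

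Consequently $\Upsilon:=\Phi_\infty(y)-\operatorname{sgn}(\Sigma(0,0))\,\Sigma$ is continuous and nonnegative, vanishes at the origin, and satisfies
\[
\mathcal L\Upsilon=\tfrac12\fa_\infty(y)\,\Phi_\infty''(y)\,y_\hz^2.
\]
Since $y_\hz(0,0)\ne0$, the right-hand side is below a negative constant on some $Q_\lambda$. As $\fa_\infty(y)$ is Lipschitz in $\hz$, the function $\mathcal L(\lambda^2-\htt-\hz^2)$ is bounded. The weak maximum principle gives $\Upsilon\ge c'(\lambda^2-\htt-\hz^2)$ on $Q_\lambda$ for some $c'>0$. This contradicts $\Upsilon(0,0)=0$.

Thus \eqref{eq:M} holds with a constant $\cM$ depending only on $\Lambda$ and $T$. Fix this constant and put $c=c_0/\cM$. The bounds for $\kappa$, $u$ and $u_z$ on the cylinder follow from Lemma \ref{lem:resc}, \eqref{eq:H}, \eqref{eq:P} and $K\rho^2\le\kappa_0$. Let $\lambda=\max(|\hz|,|\htt|^{1/2})$. Then $P-\hz=O(\lambda^2)$. Using also $(1+R_0)s_0\le2\Lambda$ and $H\le\Lambda s$, we get
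\begin{equation}\label{eq:wz}
\log w^0_z=O(\rho\lambda),\qquad\log w_z-\log w^0_z=O(\theta_0\rho\lambda^2).
\end{equation}
This gives the last bound of the lemma. \qed

\subsection{Proof of Lemma \ref{lem:cons}}
We need the following instance of Campanato's iteration \cite{Cam}. A function is called caloric if $\partial_\htt+\frac12\partial_\hz^2$ annihilates it. The variable $\htt$ has degree two.

\begin{lem}\label{lem:cal}
Let $k\in\{2,4\}$ and $0\le\Xi\le C$. Let $\phi$ be smooth on $Q_{1/2}$, with $|\phi|\le C$ and
\[
\Big(\frac1{|Q_\lambda|}\int_{Q_\lambda}\big|\phi_\htt+\tfrac12\phi_{\hz\hz}\big|^2\Big)^{1/2}\le C(\Xi+\lambda^{1/2})\lambda^{k-2}\qquad(0<\lambda\le1/2).
\]
Then for each such $\lambda$ there is a caloric polynomial $\Pi_\lambda$ of degree at most $k$ with
\[
|\phi-\Pi_\lambda|\le C(\Xi+\lambda^{1/2})\lambda^k\qquad\text{on }Q_\lambda.
\]
Its coefficients of degree $k$ are bounded by $C(1+\Xi\log(1/\lambda))$.
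\end{lem}

\begin{proof}
Let $\Pi_\lambda$ be a best uniform approximation on $Q_\lambda$, with error $E(\lambda)$, and put $\varpi(\lambda)=(\Xi+\lambda^{1/2})\lambda^k$. Consider the caloric function on $Q_\lambda$ with the same parabolic boundary values as $\phi-\Pi_\lambda$. It is bounded by $E(\lambda)$. It differs from $\phi-\Pi_\lambda$ by at most $C\varpi(\lambda)$, because the heat kernel has norm $C\lambda^{1/2}$ in $L^2((0,\lambda^2)\times\R)$. Its Taylor polynomial of degree $k$ at the origin is caloric. Hence, for $\iota\le1/2$,
\[
E(\iota\lambda)\le C\iota^{k+1}E(\lambda)+C\varpi(\lambda).
\]
Fix $\iota$ with $C\iota^{1/2}\le1/2$. Since $\varpi(\iota\lambda)\ge\iota^{k+1/2}\varpi(\lambda)$, iteration gives $E\le C\varpi$. The coefficients of degree $k$ of $\Pi_\lambda-\Pi_{\lambda/2}$ are then $O(\Xi+\lambda^{1/2})$, and summing over dyadic scales gives the last claim.
\end{proof}

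We rescale at $(t_n,z)$, with the constant $\cM$ fixed above. Let $\xi=\ee^\top\zeta$ and $\fg=P_{\hz\hz}(0,0)$. Then $|\fg|\le C$ and
\begin{equation}\label{eq:dict}
\cG_0=\frac{\kappa_0}{\rho^2}\,\fg^2,\qquad\frac{\kappa_0}{\rho^2}\asymp\omega_0^2,\qquad\nu\asymp\frac{\sqrt K}{\omega_0},\qquad\cR\asymp\frac{\kappa_0}{\rho^2}(\nu+\epsilon^{1/2}).
\end{equation}
Since $m_0\le\Lambda s_0$, the point $(t_{n+1},Z)$ has the coordinates
\begin{equation}\label{eq:coord}
\htt=\epsilon^2,\qquad\hz=\epsilon\xi+O(\nu\epsilon^2).
\end{equation}
All points used below lie in $Q_{C\epsilon}$, which is contained in $Q_{1/2}$ if $\epsilon_*$ is small. By the Schauder bound in Lemma \ref{lem:resc},
\begin{equation}\label{eq:Rexp}
R/R_0=1+\fg\hz+O(\lambda^{3/2})\qquad\text{on }Q_\lambda,\quad\lambda\le1/2.
\end{equation}

\emph{Step 1: the increment of $u$.} Let $\hat u=(u-u_0)/\kappa_0$. On $Q_1$, both $\hat u$ and $\hat u_\hz$ are bounded. By \eqref{eq:H} and \eqref{eq:Rexp}, $\hat u=-\frac12\fg\hz+O(\lambda^{3/2})$ on $Q_\lambda$. Hence
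\[
\Delta u=\kappa_0\big(-\tfrac12\fg\epsilon\xi+O(\epsilon^{3/2})\big),
\]
which gives the first and third bounds in \eqref{eq:du}.

Equation \eqref{eq:u} becomes $\hat u_\htt+\frac12\fa\hat u_{\hz\hz}=O(\nu^2+\rho)=O(\nu)$. So $\hat u_{\hz\hz}$ is bounded in $L^6(Q_{1/2})$. Since $|\fa-1|\le C\lambda$ on $Q_\lambda$, the root mean square of $(\fa-1)\hat u_{\hz\hz}$ over $Q_\lambda$ is $O(\lambda^{1/2})$. Thus Lemma \ref{lem:cal} applies to $\hat u$ with $k=2$ and $\Xi=\nu$.

A caloric polynomial of degree at most three satisfies $\E\Pi(\epsilon^2,\epsilon\xi)=\Pi(0,0)$. With $\hat u(0,0)=0$ and \eqref{eq:coord}, we obtain $|\E\Delta u|\le C\kappa_0(\nu+\epsilon^{1/2})\epsilon^2$. This is the second bound in \eqref{eq:du}. Lemma \ref{lem:cal} also gives
\begin{equation}\label{eq:ulog}
|\hat u(\htt,0)|\le C\htt\,\big(1+\nu\log(1/\htt)\big)\qquad(0<\htt\le1/4).
\end{equation}

\emph{Step 2: the increment of $w^0$.} Let $Y=Z-hu_0$. Expand the logarithm in \eqref{eq:Z}, and use the symmetry of $\xi$ and $m_0=u_0+\kappa_0/2\le\Lambda s_0$. This gives
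\begin{gather*}
\E Y=-\tfrac12(1-R_0)hs_0^2+O(h^2s_0),\qquad\E Y^2=hs_0^2+O(h^2s_0^2),\\
\E Y^3=O(h^2s_0^3),\qquad Y^4=O(h^2s_0^4).
\end{gather*}
As $|1-R_0|s_0\le2\Lambda$, Taylor's formula yields $\E\varphi(Y)=O(h^2)$. Also $\int_{t_n}^{t_{n+1}}H(t,R_0)\,\mathrm dt=hu_0+O(Kh^2)$, and $\varphi'$ is bounded on the range concerned. Therefore
\begin{equation}\label{eq:w0}
|\E w^0(t_{n+1},Z)|\le CKh^2\le Ch^2\cR.
\end{equation}

\emph{Step 3: the increment of $w-w^0$.} Let $\phi=(w-w^0)/(\kappa_0\rho^2)$. By \eqref{eq:w} and \eqref{eq:wz}, on $Q_\lambda$ we have $w_z\asymp1$ and
\begin{align}
\phi_\hz&=(w_z-w_z^0)/(\theta_0\rho)=O(\lambda^2),\label{eq:phiz}\\
\phi_{\hz\hz}&=-w_z\,(R/R_0-1)+(1-R_0)s_0\rho\,\phi_\hz,\notag\\
\phi_\htt&=-w_z\,\frac{H(t,R)-H(t,R_0)}{\kappa_0}-\frac{\rho H(t,R_0)}{s_0}\,\phi_\hz.\label{eq:phit}
\end{align}
In particular $\phi$ is bounded, since $\phi(0,0)=0$. The terms containing $\phi_\hz$ in the last two lines are $O(\nu\lambda^2)$. Hence
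\[
\phi_\htt+\tfrac12\phi_{\hz\hz}=\frac{w_z}2\int_1^{R/R_0}\Big(\frac{s(t,R_0y)^2}{s_0^2}-1\Big)\,\mathrm dy+O(\nu\lambda^2).
\]
The integrand is $O(|y-1|+\nu\lambda)$ by \eqref{eq:ktime}. By \eqref{eq:Rexp}, the right-hand side is then $O((\fg^2+\nu+\lambda)\lambda^2)$. So Lemma \ref{lem:cal} applies with $k=4$ and $\Xi=\fg^2+\nu$.

Write the part of degree four of $\Pi_{C\epsilon}$ as $c_4(\hz^4-6\htt\hz^2+3\htt^2)$. By \eqref{eq:phiz}, the remainder in \eqref{eq:coord} changes $\phi$ by $O(\nu\epsilon^4)$. We obtain
\begin{equation}\label{eq:four}
\frac{\E(w-w^0)(t_{n+1},Z)}{\kappa_0\rho^2}=c_4(\E\xi^4-3)\epsilon^4+O\big((\fg^2+\nu+\epsilon^{1/2})\epsilon^4\big).
\end{equation}
If $M\ge3$, the first term vanishes.

If $M=2$, note that \eqref{eq:phit} gives $\phi_\htt(\htt,0)=-w_z\hat u(\htt,0)+O(\nu\htt)$. By \eqref{eq:ulog}, $|\phi(\htt,0)|\le C\htt^2(1+\nu\log(1/\htt))$. Moreover
\[
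6c_4\epsilon^4=\Pi_{C\epsilon}(2\epsilon^2,0)-2\Pi_{C\epsilon}(\epsilon^2,0)+\Pi_{C\epsilon}(0,0).
\]
Since $\epsilon\ge\sqrt h$, it follows that $|c_4|\le C(1+\nu\log(1/h))$.

Finally, $\kappa_0\rho^2\epsilon^4=h^2\kappa_0/\rho^2$. So in both cases \eqref{eq:dict}, \eqref{eq:w0} and \eqref{eq:four} give \eqref{eq:dw}. \qed

\end{document}
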